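\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Pin}{\mathrm{Pin}^-}
\newcommand{\ev}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}.}
\newcommand{\step}[2]{\par\smallskip\noindent$#1^\circ$ \emph{#2}.}

\title{Embedding Dimensions of Crystallographic Orbifolds}
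\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous functions invariant under a crystallographic group $\G$ on $\R^n$ all factor through one feature map $\R^n\to\R^N$. Adams and Orbanz obtained such a map with $N<2(n+\max_x|\Stab(x)|)$, and classical topology gives $N=2n$. We prove that $N=2n-1$ suffices for every group unless $n$ is a power of two. For powers of two other than $4$, we identify the groups that need $2n$. In particular, five features suffice for each of the 230 space groups, and some of them need five. We also construct groups that need at least $2n-\lceil\alpha(n)/2\rceil$ features, where $\alpha(n)$ is the binary digit sum of $n$. The results determine the worst-case dimension for all $n\le13$ and for infinitely many larger $n$.
\end{abstract}

\section{Introduction}

Physical quantities in a crystal, such as the electron density, inherit the symmetry of the crystal. One way to build that symmetry into a statistical model is to pass the input through a fixed invariant map $\rho:\R^n\to\R^N$ and to apply an unconstrained model to the result. The embedding theorem of Adams and Orbanz \cite{AO} shows that this loses nothing. For each crystallographic group $\G$, it provides a map $\rho$ through which all continuous invariant functions factor, with
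\begin{equation}\label{eq:AO}
N\;<\;2\bigl(n+\max\nolimits_x|\Stab(x)|\bigr).
\end{equation}
For space groups, the guaranteed dimension ranges from $7$ to $101$.

This paper asks how small $N$ can be. The best general bound we know of in the literature is $N=2n$, which follows from a theorem on pseudomanifolds \cite{Ho}. We lower it for every $n$ for which it can be lowered. Earlier work is discussed in Section~\ref{sec:related}.

\subsection{An informal overview}

\noindent{\bf Upper bounds}. A feature map is the same as an embedding of the orbit space $\R^n/\G$. A generic map from this space to $\R^{2n-1}$ crosses itself along curves. For manifolds, a characteristic class of the normal bundle decides whether the curves can be removed. An orbit space may have singularities, and then has no normal bundle and need not satisfy Poincar\'e duality. Theorem~\ref{thm:upper} shows that the singularities create no new obstruction in $\R^{2n-1}$. The proof lifts the problem to $\R^n\times\R^n$, where it becomes a calculation with the group. Dimension three needs a separate argument, by surgery.

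\head{Lower bounds} Below $2n-1$, singularities do create new obstructions. Theorem~\ref{thm:lower} obtains them from spaces of unordered pairs of points. Together, the theorems give these values for the least dimension $N_n$ that works for all groups on $\R^n$:
\begin{center}
\begin{tabular}{c|ccccccccccccc}
$n$&1&2&3&4&5&6&7&8&9&10&11&12&13\\\hline
$N_n$&2&4&5&8&9&11&13&16&17&19&21&23&25
\end{tabular}
\end{center}

\head{Background and proofs} Appendix~\ref{app:background} states the general results we use. The two theorems are proved in Appendices~\ref{app:squares}--\ref{app:lower}.

\section{Preliminaries: Orbit spaces}

A {\bf crystallographic group} is a discrete group $\G$ of isometries of $\R^n$ whose orbit space $X=\R^n/\G$ is compact. Repeated barycentric subdivision of a Dirichlet tiling gives arbitrarily fine invariant triangulations of $\R^n$. We always subdivide enough that $X$ is a simplicial complex and that an element preserving a simplex fixes it pointwise. We abbreviate piecewise linear as PL. Homology and cohomology have coefficients in $\F$ unless others are shown.

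\subsection{Feature maps}

\begin{definition}
A continuous map $\rho:\R^n\to\R^N$ is a {\bf feature map} for $\G$ if the continuous invariant functions $\R^n\to\R$ are exactly the functions $h\circ\rho$ with $h:\R^N\to\R$ continuous. The least possible $N$ is denoted $N(\G)$, and $N_n$ is the maximum of $N(\G)$ over the crystallographic groups on $\R^n$.
\end{definition}

\begin{lemma}\label{lem:feature}
The feature maps are the compositions of the quotient map $\R^n\to X$ with embeddings $X\to\R^N$.
\end{lemma}
\begin{proof}
Such a composition is a feature map by Tietze's extension theorem. Conversely, the coordinates of a feature map are invariant. It separates orbits, since the distance to an orbit factors through it. It hence induces a continuous injection of the compact space $X$.
\end{proof}

\subsection{Removing reflections}

A finite complex is a {\bf closed $n$-pseudomanifold} if it is a union of $n$-simplices, each $(n-1)$-simplex lies in exactly two of them, and any two $n$-simplices are joined by a chain of such adjacencies. The sum of the $n$-simplices is then a fundamental class $[X]\in H_n(X)$, and $H^n(X)=\F$. Every proper subcomplex has $H^n=0$.

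By a {\bf reflection} we mean a reflection in a hyperplane. If $\G$ contains none, all $(n-1)$-simplices have trivial stabilizers, so $X$ is a closed pseudomanifold.

\begin{lemma}\label{lem:mirror}
If $\G$ contains a reflection, it has a reflection-free subgroup $\G'$ of index two such that $\R^n/\G$ is PL homeomorphic to a proper subcomplex of $\R^n/\G'$.
\end{lemma}
\begin{proof}
The mirrors cut $\R^n$ into chambers. Color these black and white, by the parity of the number of mirrors separating them from a fixed chamber. Each element of $\G$ preserves or reverses the coloring, and reflections reverse it. Let $\G'$ be the color-preserving subgroup and $B$ the union of the closed black chambers. The map $B/\G'\to\R^n/\G$ is onto. If $x,gx\in B$ and $g\notin\G'$, then $x$ lies in closed chambers of both colors. It is hence fixed by a reflection $s$, and $gx=gsx$ with $gs\in\G'$. So the map is also injective.
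\end{proof}

\section{Upper bounds: Factoring through $2n-1$ dimensions}

Call $\G$ {\bf exceptional} if $n\in\{1,2,4,8,\ldots\}$ and some class $x\in H^1(\R^n/\G)$ has $x^n\ne0$.

\begin{theorem}\label{thm:upper}
Let $\G$ be a crystallographic group on $\R^n$.
\begin{enumerate}
\item[(i)] There is a PL feature map into $\R^{2n}$.
\item[(ii)] If $\G$ is exceptional, then $N(\G)=2n$.
\item[(iii)] If $\G$ is not exceptional and $n\ne4$, there is a PL feature map into $\R^{2n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}, and Appendix~\ref{app:three} for $n=3$.
\end{proof}

\begin{remark}
(a) The new statement is (iii). Parts (i) and (ii) follow from classical results \cite{Ho,Th}, and are included to complete the dichotomy.

(b) A group with a reflection is never exceptional, by Lemma~\ref{lem:mirror}. Neither is an orientation-preserving group with $n\ge2$, since $x^n=\Sq^1x^{n-1}$ for even $n$ and $H^n(X;\Z)=\Z$.

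(c) Invariant maps into an arbitrary topological space also factor through $\rho$, with $h$ defined on the image of $\rho$. Such an $h$ need not extend to $\R^N$, as the quotient map $\R\to\R/\Z$ shows.
\end{remark}

\begin{example}
The exceptional wallpaper groups are \texttt{pg} and \texttt{p2gg}, whose orbit spaces are the Klein bottle and the projective plane. No space group is exceptional, so all have $N(\G)\le5$. Equality holds for \texttt{P-1}, which is generated by a lattice and $x\mapsto-x$. Its orbit space contains the cone over $\RP^2$, which does not embed in $\R^4$ (Lemmas~\ref{lem:index} and \ref{lem:cone}).
\end{example}

\section{Lower bounds: Groups that need many features}

Let $\alpha(n)$ be the number of ones in the binary expansion of $n$.

\begin{theorem}\label{thm:lower}
If $n$ is a power of two, $N_n=2n$. For all other $n$,
\[
2n-\lceil\alpha(n)/2\rceil\;\le\;N_n\;\le\;2n-1 .
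\]
We have $N_n=2n-1$ if $\alpha(n)=2$, and also if $n$ is odd and $\alpha(n)=3$. For every $n$, there is a crystallographic group whose orbit space has no continuous locally injective map to $\R^N$ for $N<2n-\lceil\alpha(n)/2\rceil$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Every closed smooth manifold of dimension $n\ge2$ immerses in $\R^{2n-\alpha(n)}$ \cite{Co}. The analogue for crystallographic orbit spaces thus fails whenever $n$ is not a power of two. The embedding dimension $2n-\alpha(n)+1$ conjectured for manifolds (see \cite{Sk}) fails for orbit spaces when $n=7$, and whenever $\alpha(n)\ge4$.
\end{remark}

\section{Related work}\label{sec:related}

\noindent{\bf In machine learning}. The problem and the bound \eqref{eq:AO} are due to Adams and Orbanz \cite{AO}. Explicit Fourier features for space groups are given in \cite{Zh}. Dym and Gortler \cite{DG} obtain $2n+1$ separating invariants for semialgebraic group actions. A different line of work bounds the metric distortion of embeddings of orbit spaces \cite{EB,ART,BS}.

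\head{In the topology of manifolds} Embeddings of manifolds in $\R^{2n-1}$ go back to Haefliger and Hirsch \cite{HH} and Massey and Peterson \cite{MP}, and for $n=3$ to Hirsch, Rokhlin and Wall \cite{Hi2,Ro,Wa}; see \cite[Theorem 2.3]{Sk}. These results are the model for Theorem~\ref{thm:upper}. The use of cobordism and surgery in dimension three comes from the same sources.

\head{In the topology of polyhedra} Horvati\'c \cite{Ho} embeds a class of $n$-polyhedra that includes pseudomanifolds in $\R^{2n}$. Melikhov \cite{Me1} goes below $2n$ under global and local connectivity hypotheses. He uses McCrory's analysis \cite{Mc1} of the Zeeman spectral sequence, as we do. He also shows that mod 2 obstructions do not suffice for general polyhedra, which is why Appendix~\ref{app:upper} works integrally.

The relation between embeddings and inverse Steenrod squares in Appendix~\ref{app:squares} is classical, see Thom \cite{Th}, Wu \cite{Wu} and McCrory \cite{Mc2}. Habegger \cite{Ha} gives nonimmersion results for singular spaces. Our product and cone lemmas are variants of standard join arguments (compare \cite{Pa}), and joins of projective planes appear in \cite[Corollary 1.25]{Me2}. The additional ingredient in our lower bound is Lemma~\ref{lem:double}.

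\section{Open problems}

\noindent{\bf Dimension four}. We have not proved Theorem~\ref{thm:upper}(iii) for $n=4$, which lies outside the range of Fact~\ref{fact:weber}. This does not affect the value $N_4=8$.

\head{The remaining gap} Theorem~\ref{thm:lower} does not determine every $N_n$. The first undecided value is $N_{14}\in\{26,27\}$.

\head{Computation} Our proofs give no bound on the number of linear pieces of $\rho$ or on its distortion. Well-conditioned maps into $\R^5$ for the space groups would be useful in practice.

\appendix

\section{Background: Deleted products}\label{app:background}

Let $K$ be a finite complex, $\Delta\subset K\times K$ the diagonal, and $\tau$ the exchange of factors. Set
\[
\SP(K):=(K\times K)/\tau\qquad\text{and}\qquad Y(K):=\SP(K)\setminus\Delta .
\]
For an abelian group $A$, let $A_-$ denote $A$ with $\tau$ acting by $-1$, and also the resulting local system on $Y(K)$. We write $H^*_\tau$ for Borel equivariant cohomology. As $\tau$ acts freely off $\Delta$,
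\[
H^*_\tau(K\times K,\Delta)=H^*_c(Y(K)),
\]
and likewise with coefficients $A$ or $A_-$. The coboundary map of this pair is denoted $\delta$. We regard $H^*(K)$ as a subring of $H^*_\tau(\Delta)=H^*(K\times\RP^\infty)$.

Let $\theta$ generate $H^1(\RP^\infty;\Z_-)=\Z/2$, and let $u$ be its reduction mod 2. We use the same letters for their pullbacks. On $Y(K)$, the class $\theta$ is the Euler class of the line bundle $L$ of the double cover. The transfer $\tr:H^*\to H^*_\tau$ commutes with Steenrod squares, and its image is annihilated by $\theta$ and $u$.

An embedding $f:K\to\R^N$ gives a nowhere zero section $f(a)-f(a')$ of $L^{\oplus N}$, and so forces $u^N=0$ on $Y(K)$. There is a partial converse.

\begin{fact}[Haefliger--Weber; \cite{We}, {\cite[Criterion 3.1]{Me1}}]\label{fact:weber}
If $2N\ge3\dim K+3$ and $L^{\oplus N}$ has a nowhere zero section over $Y(K)$, then $K$ has a PL embedding in $\R^N$.
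\end{fact}

Set $\T:=\R/\Z$. The space $Y=Y(K)$ has the homotopy type of a finite complex. Hence $H_k(Y;\T)$ and $H_k(Y;\T_-)$ are the character groups of $H^k(Y;\Z)$ and $H^k(Y;\Z_-)$. We also need the edge sequence of Zeeman's spectral sequence.

\begin{fact}[\cite{Mc1}, {\cite[Chapter V]{Br2}}]\label{fact:zeeman}
Let $Y$ be a locally compact polyhedron of dimension $d$, and $\mathcal H_k$ its local homology sheaves with coefficients in a local system $\mathcal A$. Then
\[
H^1_c(Y;\mathcal H_d)\to H_{d-1}(Y;\mathcal A)\to H^0_c(Y;\mathcal H_{d-1})
\]
is exact. If a fundamental class $[Y]$ identifies $\mathcal H_d$ with $\mathcal A$, the first map is the cap product with $[Y]$.
\end{fact}

\section{Proofs I: Symmetric squares}\label{app:squares}

This section derives the classical identities we need, in the form in which we use them.

\begin{lemma}\label{lem:xi}
For $y\in H^d(K)$ there is a class $\xi_y\in H^d_c(Y(K))$, natural in $K$, whose image in $H^d_\tau(K\times K)$ is $\tr(y\times1)$ and which satisfies $u\xi_y=\delta y$.
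\end{lemma}
\begin{proof}
Pull a cocycle for $y$ back along the first projection, to a cocycle $\eta$ on $K\times K\times S^\infty$. Then $(1+\tau)\eta$ is invariant and vanishes on $\Delta\times S^\infty$. Let $\xi_y$ be its class. Let $\eta_0$ be the restriction of $\eta$ to $\Delta\times S^\infty$, extended by zero. It is invariant, so $(1+\tau)\eta=(1+\tau)(\eta-\eta_0)$, where $\eta-\eta_0$ is a relative cochain. Multiplication by $u$ is the connecting map of the Gysin sequence. It therefore takes $\xi_y$ to the class of the coboundary of $\eta-\eta_0$, which is $\delta y$.
\end{proof}

Now let $X$ be a closed $n$-pseudomanifold with $n\ge2$. Then $\SP(X)$ is a closed $2n$-pseudomanifold, and $Y=Y(X)$ has a locally finite fundamental class $[Y]$. Let $\Sq^{-1}$ be the inverse of the total Steenrod square, and set
\[
\lambda(y):=\ev{\Sq^{-1}y}{[X]}\qquad\text{for }y\in H^*(X).
\]
If $y$ has degree one, or is the reduction of an integral class of degree two, then $\Sq\,y=y+y^2$, and hence
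\begin{equation}\label{eq:inverse}
\Sq^{-1}y=y+y^2+y^4+y^8+\cdots .
\end{equation}

\begin{lemma}\label{lem:lambda}
For $y\in H^d(X)$ and $v\in H^n(X)$,
\[
\ev{u^{2n-d-1}\delta y}{[Y]}=\lambda(y)\qquad\text{and}\qquad\ev{\xi_v^2}{[Y]}=\ev{v}{[X]}.
\]
\end{lemma}
\begin{proof}
Suppose first that $X=S^n$ and $v\ne0$. A chord is determined by its direction $\ell$ and its midpoint, so $Y$ is the open disc bundle of $\ell^\perp$ over $\RP^n$. The class $\xi_v$ is nonzero, since it pulls back to $v\times1+1\times v$. It is thus the Thom class. As $w_n(\ell^\perp)=u^n$, we get $\xi_v^2=u^n\xi_v\ne0$. For general $X$, collapsing the complement of an open $n$-simplex gives a map to $S^n$ that has degree one mod 2, as does its symmetric square. This proves the second identity, and the first for $d=n$.

Let $\lambda'(y)$ be the left side of the first identity, extended additively. The Steenrod power of $y$ in $H^{2d}_\tau(X\times X)$ restricts to $\sum_ju^{d-j}\Sq^jy$ on $\Delta$ \cite[Chapter VII]{SE}. Hence $\sum_ju^{d-j}\delta\Sq^jy=0$. For $d<n$, multiplying by $u^{2n-2d-1}$ gives $\lambda'(\Sq\,y)=0$. So $\lambda'(\Sq\,y)=\ev{y}{[X]}$ in all degrees, which means $\lambda'=\lambda$.
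\end{proof}

\section{Proofs II: The upper bound}\label{app:upper}

Until Section~\ref{sec:conclusion}, assume that $n\ge2$ and that $\G$ has no reflections. Write $X=\R^n/\G$ and $Y=Y(X)$. We determine all $(2n-1)$-cycles of $Y$, and then evaluate $\theta^{2n-1}$ on them.

\subsection{Cycles of codimension one}

The group $\Gamma:=(\G\times\G)\rtimes\langle\tau\rangle$ is crystallographic on $\R^{2n}$, with orbit space $\SP(X)$. It has no reflections, since the fixed set of $(g,h)\tau$ has codimension at least $n$. Let $D$ be the diagonal of $\R^n\times\R^n$ and $Z:=\Gamma D$. Then $Y=(\R^{2n}\setminus Z)/\Gamma$, and the stabilizer of a point $(x,y)\notin Z$ is $\Stab(x)\times\Stab(y)$.

Let $s:\Gamma\to\{\pm1\}$ be the character with kernel $\G\times\G$. Set $\chi:=s\cdot\det$, where $\det$ is the determinant of the linear part. Call $c:\Gamma\to A$ {\bf admissible} if
\[
c(\gamma\gamma')=c(\gamma)+\chi(\gamma)c(\gamma')\quad\text{for all }\gamma,\gamma',
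\qquad c(\gamma)=0\quad\text{if }\gamma D\cap D\ne\varnothing .
\]
An admissible function vanishes on the stabilizer of each point outside $Z$. Indeed, if $gx=x$, then $(g,1)$ and $(1,g)$ fix $(x,x)\in D$.

\begin{lemma}\label{lem:cycles}
For every abelian group $A$, the group $H_{2n-1}(Y;A_-)$ is isomorphic to the group of admissible functions $\Gamma\to A$. Moreover:
\begin{enumerate}
\item[(i)] Each of its elements vanishes in the local homology at every point of $Y$.
\item[(ii)] If $K$ is a proper subcomplex of $X$, the map $H_{2n-1}(Y(K);A_-)\to H_{2n-1}(Y;A_-)$ is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
\step{1}{Lifting chains} Take a $\Gamma$-invariant triangulation with $D$ as a subcomplex, and subdivide it barycentrically. Then $Z$ is a full subcomplex, and a simplex that meets two images of $D$ meets their intersection. Let $E$ consist of the simplices disjoint from $Z$. Then $Y$ deformation retracts onto $E/\Gamma$.

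The formula $T(a\sigma)=\sum_\gamma s(\gamma)a\,\gamma\sigma$ defines a chain map from $C_*(E/\Gamma;A_-)$ to the locally finite chains on $E$ on which each $\gamma$ acts by $s(\gamma)$. Call such chains equivariant. The map $T$ is bijective in degrees $2n$ and $2n-1$, where stabilizers are trivial.

\step{2}{From cycles to functions} Let $z$ be a $(2n-1)$-cycle. The locally finite homology of $\R^{2n}$ is concentrated in degree $2n$, so $Tz=\partial\Phi$ for some $\Phi$. Using the standard orientation, we view $\Phi$ as an $A$-valued function on the $2n$-simplices. It is unique up to a constant. It does not jump across faces that meet $Z$. As $D$ is connected, we can normalize $\Phi$ to vanish on all simplices that meet $D$.

Since $\partial\Phi$ is equivariant, there are constants $c(\gamma)$ with
\begin{equation}\label{eq:Phi}
\Phi(\gamma\sigma)=\chi(\gamma)\Phi(\sigma)+c(\gamma)\qquad\text{for all }\sigma.
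\end{equation}
Applying \eqref{eq:Phi} twice gives the first condition of admissibility. Applying it to a simplex containing a point of $D\cap\gamma^{-1}D$ gives the second. We have $c=0$ if and only if $\Phi$ is equivariant. In that case $\Phi$ is supported on $E$, so $\Phi=T\Psi$ and $z=\partial\Psi$ for some $\Psi$. Conversely, $z=\partial\Psi$ gives $\Phi=T\Psi$. Thus $z\mapsto c$ is well defined and injective on homology.

\step{3}{Local triviality} For $p\notin Z$, the function $c$ vanishes on the stabilizer of $p$. The part of $\Phi$ on the simplices containing $p$ therefore descends to the quotient. Its boundary agrees with $z$ near the image of $p$. This proves (i).

\step{4}{Surjectivity} Let $c$ be admissible. Choose a representative $\sigma$ of each orbit of $2n$-simplices, meeting $D$ if possible, and set $\Phi(\gamma\sigma):=c(\gamma)$. Then \eqref{eq:Phi} holds. If $\gamma\sigma$ meets $D$, then $\sigma$ meets $D$ and $\gamma^{-1}D$, so these intersect and $c(\gamma)=0$. It follows that $\Phi$ is constant on the simplices meeting any one image of $D$. So $\partial\Phi$ is equivariant and supported on $E$, and equals $Tz$ for some chain $z$. By step $3^\circ$, $z$ is locally a boundary, and hence a cycle.

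\step{5}{Subcomplexes} Choose $x_0\in\R^n$ over a point of $X\setminus K$, and let $Q:=\{x_0\}\times\R^n$. In a fine enough triangulation, a class from $Y(K)$ has a representative $z$ for which $Tz$ avoids $Q$. The set $Q$ is connected and meets $D$, so $\Phi$ vanishes on all simplices meeting $Q$. Each $(1,g)$ preserves $Q$, so $c(1,g)=0$. These elements and $\tau$ generate $\Gamma$. Hence $c=0$, which proves (ii).
\end{proof}

\subsection{Evaluating the obstruction}

\begin{lemma}\label{lem:degreeone}
For each $\xi\in H^1_c(Y;A_-)$ there is a class $x\in H^1(X;A)$ with $\theta\xi=\delta x$.
\end{lemma}
\begin{proof}
Let $\bar\xi$ be the image of $\xi$ in $H^1_\tau(X\times X;A_-)$. An element of this group is determined by its underlying class in $H^1(X\times X;A)$ and its restriction to one fixed point, by the five-term exact sequence of the Borel fibration. The underlying class of $\bar\xi$ changes sign under $\tau$, so it is $a\times1-1\times a$ for some $a\in H^1(X;A)$. This is also the underlying class of $\tr(a\times1)$. Both $\bar\xi$ and $\tr(a\times1)$ vanish at a point of $\Delta$, so they are equal, and $\theta\bar\xi=0$. Therefore $\theta\xi$ lies in the image under $\delta$ of
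\[
H^1_\tau(\Delta;A)=H^1(X;A)\oplus H^1(\RP^\infty;A).
\]
The second summand extends over $X\times X$, so $\delta$ annihilates it.
\end{proof}

\begin{lemma}\label{lem:vanish}
If $\G$ is not exceptional, then $\theta^{2n-1}=0$ in $H^{2n-1}(Y;\Z_-)$.
\end{lemma}
\begin{proof}
Locally, $Y$ is the quotient of $\R^{2n}$ by a finite group without reflections. The top simplices around any point are thus connected through codimension-one faces containing it. So $[Y]$ identifies $\mathcal H_{2n}$ with the coefficients if these are $\F$, and for all coefficients if $\Gamma$ preserves orientation. In both situations, Fact~\ref{fact:zeeman} and Lemma~\ref{lem:cycles}(i) show that every class in $H_{2n-1}(Y;A_-)$ is $\xi\cap[Y]$ for some $\xi\in H^1_c(Y;A_-)$.

\step{1}{Reduction mod 2} Let $z=\xi\cap[Y]\in H_{2n-1}(Y)$. Lemmas~\ref{lem:degreeone} and \ref{lem:lambda} give a class $x\in H^1(X)$ with
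\[
\ev{u^{2n-1}}{z}=\ev{u^{2n-2}\delta x}{[Y]}=\lambda(x).
\]
This vanishes by \eqref{eq:inverse}, since $\G$ is not exceptional. Hence $u^{2n-1}=0$.

We must show $\ev{\theta^{2n-1}}{z}=0$ for all $z\in H_{2n-1}(Y;\T_-)$. That holds if $z$ is divisible by two, because $2\theta=0$. It also holds if $2z=0$. In that case, the coefficient sequence $0\to\F\to\T_-\xrightarrow{2}\T_-\to0$ shows that $z$ comes from $H_{2n-1}(Y)$, where $u^{2n-1}$ vanishes.

\step{2}{The admissible functions} Let $c$ correspond to $z$. Write $\varphi(g):=c(g,1)$ and $\varepsilon:=\chi(\tau)=(-1)^{n+1}$. From $c(\tau)=0$ we get $c(1,g)=\varepsilon\varphi(g)$, so $\varphi$ determines $c$. Since $c(g,g)=0$,
\begin{equation}\label{eq:phi}
\varphi(gh)=\varphi(g)+\det(g)\varphi(h),\qquad 2\varphi(g)=0\quad\text{if }\det g=\varepsilon .
\end{equation}

Suppose $n$ is odd. By \eqref{eq:phi}, $2\varphi$ is zero on orientation-preserving elements and constant on the others. If $\G$ preserves orientation, then $2c=0$. If some orientation-reversing $g$ has a fixed point, then $\varphi(g)=0$, and again $2c=0$. In the remaining case, define $c_a(\gamma):=a$ if $\chi(\gamma)=-1$ and $c_a(\gamma):=0$ otherwise. This function is admissible for every $a\in\T$: if $(g,h)D$ meets $D$, then $g^{-1}h$ has a fixed point, so $\chi(g,h)=1=\chi(\tau)$. Choose $a$ with $2c=2c_a$, and $b$ with $2b=a$. Then $c=2c_b+(c-c_a)$, and step $1^\circ$ applies to both terms.

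Suppose $n$ is even and $\G$ does not preserve orientation. Then $2\varphi$ vanishes on the orientation-reversing elements. These generate $\G$, so $2c=0$.

\step{3}{The oriented case} It remains to treat even $n$ and orientation-preserving $\G$. Now $\Gamma$ preserves orientation, so $z=\xi\cap[Y]$, and $\theta\xi=\delta x$ with $x\in H^1(X;\T)$. Let $\beta$ be the Bockstein map of $\Z\to\R\to\T$, and $\iota:\F\to\T$ the inclusion. Let $y\in H^2(X)$ be the reduction of $\beta x$. On $\RP^\infty$ we have $\theta^{2n-2}=\beta\iota(u^{2n-3})$. The Leibniz rule for real cochains moves $\beta$ from one factor to the other, and gives
\[
\ev{\theta^{2n-1}}{z}
=\pm\ev{\beta\iota(u^{2n-3})\,\delta x}{[Y]}
=\pm\ev{\iota(u^{2n-3})\,\delta\beta x}{[Y]}
=\iota\lambda(y).
\]
By \eqref{eq:inverse}, $\lambda(y)$ is zero or the reduction of the integer $\ev{(\beta x)^{n/2}}{[X]}$. This integer vanishes, because $\beta x$ is a torsion class.
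\end{proof}

\subsection{Proof of the embedding theorem}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:feature}, the claims concern embeddings of $K=\R^n/\G$. For $n=1$, $K$ is an interval or a circle. For $n=2$, it is a compact surface. Such a surface embeds in $\R^4$, and embeds in $\R^3$ unless it is closed and nonorientable, which is the exceptional case. So let $n\ge3$. By Lemma~\ref{lem:mirror}, $K$ is a subcomplex of the orbit space $X$ of a reflection-free group, and is proper exactly if $\G$ has reflections.

(i) The space $Y(X)$ is a connected noncompact pseudomanifold without boundary, so it carries no nonzero finite $2n$-cycle with any coefficients. The same follows for $Y(K)$. Hence $H^{2n}(Y(K);\Z)$ and $H^{2n}(Y(K);\F)$ vanish. The only obstruction to a nowhere zero section of $L^{\oplus2n}$ lies in the first group, and Fact~\ref{fact:weber} applies.

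(ii) If $\G$ is exceptional, then $K=X$, and $\lambda(x)\ne0$ for some $x\in H^1(X)$ by \eqref{eq:inverse}. Lemmas~\ref{lem:xi} and \ref{lem:lambda} give $u^{2n-1}\xi_x\ne0$. So $u^{2n-1}\neq0$, and $X$ does not embed in $\R^{2n-1}$.

(iii) There are two obstructions to a nowhere zero section of $L^{\oplus(2n-1)}$ over $Y(K)$. The first is the Euler class $\theta^{2n-1}$. It vanishes by Lemma~\ref{lem:vanish} if $K=X$. If $K\ne X$, it pairs to zero with $H_{2n-1}(Y(K);\T_-)$ by Lemma~\ref{lem:cycles}(ii), and again vanishes. The second lies in $H^{2n}(Y(K);\pi_{2n-1}S^{2n-2})=H^{2n}(Y(K);\F)=0$. Fact~\ref{fact:weber} applies for $n\ge5$. The case $n=3$ follows in the next section.
\end{proof}

\section{Proofs III: Space groups}\label{app:three}

All manifolds in this section have dimension at most five, so we may pass between PL and smooth structures. A $\Pin$ structure on a manifold $M$ is a spin structure on $TM\oplus\det TM$. If such structures exist, $H^1(M)$ acts freely and transitively on them.

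\begin{fact}[\cite{KT}]\label{fact:pin}
Every compact $3$-manifold has a $\Pin$ structure, and every closed $\Pin$ $3$-manifold is a $\Pin$ boundary. The $\Pin$ bordism group of surfaces is $\Z/8$, and the two structures on $\RP^2$ represent $+1$ and $-1$.
\end{fact}

\begin{fact}\label{fact:hirsch}
(i) Every closed $3$-manifold embeds in $\R^5$ \cite{Hi2,Ro,Wa}. (ii) A parallelizable $5$-manifold without closed components immerses in $\R^5$ \cite{Hi1}.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii) for $n=3$]
By Lemma~\ref{lem:mirror}, we may assume $\G$ has no reflections. We place $X$ in a parallelizable $5$-manifold with a two-dimensional spine.

\step{1}{The singular points} The link of the image of $x$ in $X$ is $S^2/\Stab(x)$. It is a sphere if the stabilizer preserves orientation. Otherwise, it is the quotient of a sphere by an involution. That involution is free, since an orientation-reversing element of $O(3)$ that fixes a unit vector is a reflection. So $X$ is a closed manifold away from finitely many points with link $\RP^2$. Let $\ell$ be their number. By Fact~\ref{fact:hirsch}(i), we may assume $\ell>0$.

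Let $\G^+$ be the orientation-preserving subgroup. It is generated by three translations and two further elements, as finite subgroups of $SO(3)$ have two generators. The fundamental group of the closed manifold $X^+=\R^3/\G^+$ is a quotient of $\G^+$ \cite{Ar}. Hence $\dim H^*(X^+)\le1+5+5+1$. The involution $\G/\G^+$ of $X^+$ has exactly $\ell$ fixed points. Smith's inequality \cite[Chapter III]{Br1} bounds that number by $\dim H^*(X^+)$, so $\ell\le12$.

\step{2}{Balancing signs} Remove open cones around the singular points. That leaves a connected nonorientable manifold $M$ bounded by $\ell$ projective planes. A $\Pin$ structure on $M$ assigns signs $e_1,\ldots,e_\ell$ to them, and $\sum e_i\equiv0\pmod8$ by Fact~\ref{fact:pin}. We claim that $\sum e_i=0$ for some structure.

Let $C$ be the image of $H^1(M)$ in $H^1(\partial M)=\F^\ell$. By Poincar\'e--Lefschetz duality, $C=C^\perp$ for the standard dot product. Choose the structure uniformly at random. For $i\ne j$, the mean of $e_ie_j$ is zero unless the indicator vector of $\{i,j\}$ lies in $C^\perp=C$. Since vectors in $C$ are orthogonal, each $i$ has at most one such partner $j$. The mean of $(\sum e_i)^2$ is thus at most $2\ell\le24<64$, which proves the claim. Fix such a structure, and write $\ell=2k$.

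\step{3}{A model} Take a M\"obius band in $\R^3=\partial\R^4_+$, and cone its boundary to an interior point $a$ of the half-space. That gives $\RP^2\subset\R^4_+$. Form $\RP^2\times[-1,1]$ and cone its ends to $(a,\pm2)$. We obtain the suspension of $\RP^2$ inside a $5$-ball, meeting the boundary in $(\text{M\"obius band})\times[-1,1]$.

Take $k$ disjoint copies. Denote the union of the balls by $B$, of the suspensions by $X_0$, and of the sets $\RP^2\times[-1,1]$ by $M_0$. Let $P:=X_0\cap\partial B$. The normal bundle of $P$ in $\partial B$ is $\det TP$, so the spin structure of $B$ induces a $\Pin$ structure on $P$. It extends to $M_0$, because $H^1(M_0)\to H^1(P)$ is bijective.

The two ends of each component of $M_0$ have opposite signs. By step $2^\circ$, we can therefore glue $M_0$ to $M$ to form a closed connected $\Pin$ manifold. By Fact~\ref{fact:pin}, there is a connected $\Pin$ cobordism $W$ from $M_0$ to $M$, trivial on the boundary, that extends the structure on $M_0$.

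\step{4}{Trading handles} Build $W$ on $M\times[0,1]$ without handles of index $0$ or $4$. As $M$ is connected and nonorientable, we can slide the feet of each $1$-handle until it contributes a boundary connected summand $S^1\times B^3$. Perform surgery on its core circle, with the one of the two framings for which the $\Pin$ structure extends. This replaces the summand by $S^2\times B^2$, and so replaces the $1$-handle by a $2$-handle.

Read from the other end, the new $W$ is built on $M_0\times[0,1]$ with handles of index $1$ and $2$ only. The complement of $P$ in $M_0$ is a regular neighborhood of $k$ arcs. By general position, we can move all attaching spheres off the arcs, and then out of this neighborhood. The handles are then attached to $P\times[0,1]$, and form with it a cobordism $W_P\subset W$. There is a PL homeomorphism
\begin{equation}\label{eq:replace}
X\;\cong\;(X_0\setminus\operatorname{int}P)\cup(\partial W_P\setminus\operatorname{int}P).
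\end{equation}

\step{5}{Thickening} Let $U$ be the interval bundle of $\det TW_P$ over $W_P$. The $\Pin$ structure of $W_P$ is a spin structure on $U$. Glue $U$ to $B$ by identifying $U|_P$ with a tubular neighborhood of $P$ in $\partial B$. The spin structures agree there by step $3^\circ$. The result is a spin $5$-manifold $V$ with handles of index at most two. It contains $X$ by \eqref{eq:replace}.

A spin bundle over a $2$-complex is stably trivial, so $V$ is parallelizable. It immerses in $\R^5$ by Fact~\ref{fact:hirsch}(ii). By general position, the immersion can be made injective on a two-dimensional spine of $V$, and hence on a neighborhood of the spine. That neighborhood contains a copy of $V$, and so of $X$.
\end{proof}

\section{Proofs IV: The lower bound}\label{app:lower}

\subsection{A local index}

Triangulate $K\times K$ invariantly, with $\Delta$ a full subcomplex. Let $V$ be a derived neighborhood of $\Delta$, let $\tilde S$ be its frontier, and set $S:=\tilde S/\tau$. There is an equivariant deformation $r_t$ of $V$ from a retraction $r_0:V\to\Delta$ to the identity $r_1$, which identifies $V\setminus\Delta$ with $\tilde S\times(0,1]$. Define
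\[
m(K):=\min\{m\mid u^m=0\text{ on }S\}.
\]
Equivalently, $m(K)$ is the least $m$ for which $u^m$ vanishes on $(V'\setminus\Delta)/\tau$ for some invariant neighborhood $V'$ of $\Delta$.

\begin{lemma}\label{lem:index}
Let all complexes have positive dimension.
\begin{enumerate}
\item[(i)] If $K$ has a continuous locally injective map to $\R^N$, then $N\ge m(K)$.
\item[(ii)] $m(K_1\times K_2)\ge m(K_1)+m(K_2)$.
\item[(iii)] Let $X$ be a closed $n$-pseudomanifold, $n\ge2$, and let $y\in H^d(X)$ have $\lambda(y)=1$. Then $m(X)\ge2n-d$. If also $y\cap[X]=0$, then $m(X)\ge2n-d+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The section $f(a)-f(a')$ of $L^{\oplus N}$ has no zeros on a deleted neighborhood of $\Delta$.

(ii) Map $(a_1,a_2,t)\in\tilde S_1\times\tilde S_2\times[0,1]$ to $(r_{\epsilon t}a_1,r_{\epsilon(1-t)}a_2)$. For small $\epsilon>0$, the image lies in any prescribed deleted neighborhood of the diagonal of $K_1\times K_2$. The map is unchanged by $a_1\mapsto\tau a_1$ at $t=0$, and by $a_2\mapsto\tau a_2$ at $t=1$. It hence defines an equivariant map on the circle bundle of $L_1\oplus L_2$ over $S_1\times S_2$.

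The quotient of that bundle by $\tau$ is the projective bundle. Its cohomology is free over $H^*(S_1\times S_2)$ on $1$ and $u$, with relation $(u+u_1)(u+u_2)=0$. The coefficient of $u$ in $u^{k+1}$ is therefore $\sum_{i+j=k}u_1^iu_2^j$. This is nonzero for $k=m(K_1)+m(K_2)-2$.

(iii) Let $[\tilde S]$ be the Mayer--Vietoris boundary of $[X\times X]$, and $[S]$ that of $[\SP(X)]$. Set $z:=r_0^*y\cap[S]$. Lemma~\ref{lem:lambda} gives
\[
\ev{u^{2n-d-1}}{z}=\ev{u^{2n-d-1}\delta y}{[Y]}=1,
\]
which proves the first claim. On $V$, the map $r_0$ is homotopic to the first projection. The transfer $r_0^*y\cap[\tilde S]$ of $z$ is thus the Mayer--Vietoris boundary of
\[
(y\times1)\cap[X\times X]=(y\cap[X])\times[X].
\]
If this vanishes, the Gysin sequence gives $z=u\cap z'$ for some $z'\in H_{2n-d}(S)$. Then $\ev{u^{2n-d}}{z'}=1$.
\end{proof}

\begin{lemma}\label{lem:cone}
If $p\ge2$ is a power of two, the cone over $\RP^p$ has $m\ge2p+1$.
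\end{lemma}
\begin{proof}
We have $u^{2p-1}\ne0$ on $Y(\RP^p)$, by \eqref{eq:inverse} and Lemmas~\ref{lem:xi} and \ref{lem:lambda}. Write $ta$ for the point of the cone at radius $t$ over $a$. Let $J$ be the space of unordered pairs $\{ta,(1-t)a'\}$ with $a\ne a'$ and $0\le t\le1$. We topologize it as the interval bundle of $L$ over $Y(\RP^p)$, attached along its boundary to $\RP^p$.

The section $2t-1$ of $L$ over $J$ shows that $u$ is the image of the Thom class $U\in H^1(J,\RP^p)$. Now $U^{2p}=u^{2p-1}U\ne0$ and $H^{2p-1}(\RP^p)=0$. Hence $u^{2p}\ne0$ on $J$. Scaling moves $J$ into any neighborhood of the diagonal.
\end{proof}

\subsection{Doubling the dimension}

Let $X$ be a closed pseudomanifold of dimension $n\ge3$. Call $b\in H^2(X)$ {\bf concentrated} if it vanishes on the complement of a subpolyhedron $\Sigma$ of dimension at most $n-3$. In that case, $b\cap[X]$ comes from $H_{n-2}(\Sigma)=0$. Lemma~\ref{lem:index}(iii) then shows that
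\begin{equation}\label{eq:concentrated}
b\text{ concentrated and }\lambda(b)=1\qquad\Longrightarrow\qquad m(X)\ge2n-1 .
\end{equation}

\begin{lemma}\label{lem:double}
If $X$ has a concentrated class with $\lambda=1$, so does $\SP(X)$.
\end{lemma}
\begin{proof}
Let $b$ be the class, and let $b'\in H^2(\SP(X))$ be the image of $\xi_b\in H^2(\SP(X),\Delta)$. Let $\Sigma'$ consist of $\Delta$ and all pairs with a point in $\Sigma$. Its dimension is at most $\max(n,2n-3)=2n-3$. Off $\Sigma'$, the class $b'$ is the transfer of $b\times1$, which vanishes there. So $b'$ is concentrated.

Write $(\,\cdot\,)_k$ for the component of degree $k$. Every class $y$ of degree two satisfies
\[
(\Sq^{-1}y)_{2n}=\Sq^n(\Sq^{-1}y)_n=(\Sq^{-1}y)_n^2 .
\]
Indeed, an identity between Steenrod operations on degree two can be checked on $x_1x_2\in H^2(\RP^\infty\times\RP^\infty)$. There $\Sq^{-1}(x_1x_2)=\sum_{i,j}x_1^{2^i}x_2^{2^j}$, and $2^i+2^j=2n$ forces $i,j\ge1$.

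Let $v:=(\Sq^{-1}b)_n$. The classes $(\Sq^{-1}\xi_b)_n$ and $\xi_v$ both map to $\tr(v\times1)$ in $H^n_\tau(X\times X)$. Their difference hence lies in the image of $\delta$, and so has square zero. By Lemma~\ref{lem:lambda},
\[
\lambda(b')=\ev{(\Sq^{-1}\xi_b)_n^2}{[Y]}=\ev{\xi_v^2}{[Y]}=\ev{v}{[X]}=\lambda(b).\qedhere
\]
\end{proof}

\subsection{The groups}

\begin{lemma}\label{lem:realize}
For each group $H\le\{\pm1\}^{n+1}$ of diagonal matrices, $S^n/H$ is the orbit space of a crystallographic group on $\R^n$. Products and symmetric squares of such orbit spaces are again crystallographic orbit spaces.
\end{lemma}
\begin{proof}
Let $R$ be generated by the reflections in the facets of $[-1,1]^n$, and let $R^+$ be its orientation-preserving subgroup. Then $\R^n/R^+$ consists of two cubes glued along their boundaries. Identify these radially with the hemispheres of $S^n$. The group $R^+$ is normal in $\hat R:=R\rtimes\{\pm1\}^n$. The quotient $\hat R/R^+\cong\{\pm1\}^{n+1}$ acts by changing signs of the cube coordinates and by exchanging the cubes, which is the diagonal action on $S^n$. Take the preimage of $H$ in $\hat R$. For products and symmetric squares of arbitrary crystallographic orbit spaces, take $\G_1\times\G_2$ and $(\G\times\G)\rtimes\langle\tau\rangle$.
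\end{proof}

The spaces $S^n/H$ include $\RP^p$, its suspension, and the join $\RP^p*\RP^q$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Theorem~\ref{thm:upper}. All spaces below, except for the cones, are crystallographic orbit spaces by Lemma~\ref{lem:realize} and its proof.

\step{1}{One binary digit} If $n$ is a power of two, the group with orbit space $\RP^n$ is exceptional, so $N_n=2n$. Also $m(\RP^n)\ge2n-1$. This is trivial for $n=1$, and follows from Lemma~\ref{lem:index}(iii) with $d=1$ otherwise.

\step{2}{Two digits} If $\alpha(n)=2$, write $n=2^j(p+1)$ with $p\ge2$ a power of two. On the suspension of $\RP^p$, let $b$ be the suspension of the generator of $H^1(\RP^p)$. Steenrod squares commute with suspension, so $\lambda(b)=1$ by \eqref{eq:inverse}. The complement of one pole is contractible, so $b$ is concentrated. Apply Lemma~\ref{lem:double} $j$ times. By \eqref{eq:concentrated}, the resulting $n$-dimensional orbit space has $m\ge2n-1$.

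\step{3}{Any number of digits} Write $n$ as a sum of $\lceil\alpha(n)/2\rceil$ numbers $n_i$ with $\alpha(n_i)\le2$, and take the product of the spaces from steps $1^\circ$ and $2^\circ$. By Lemma~\ref{lem:index}(ii), it has
\[
m\;\ge\;\sum\nolimits_i(2n_i-1)\;=\;2n-\lceil\alpha(n)/2\rceil .
\]
Lemma~\ref{lem:index}(i) gives the claim on locally injective maps, and with it the lower bound on $N_n$.

\step{4}{Three digits} If $n$ is odd and $\alpha(n)=3$, then $n=p+q+1$ for powers of two $p,q\ge2$. Let $X=\RP^p*\RP^q$. The cone over $X$ is the product of the cones over $\RP^p$ and $\RP^q$. It has $m\ge2p+2q+2=2n$, by Lemmas~\ref{lem:cone} and \ref{lem:index}(ii). If $X$ embeds in $\R^N$, its cone embeds in $\R^{N+1}$. Hence $N\ge2n-1$.
\end{proof}

\end{document}
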